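# How Many Components Does a Tail-Adapted Mixture Need? Exact Orders for Student-t Regression Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Hwang and Chang (2025) approximate heavy-tailed posteriors by stick-breaking mixtures whose components carry their own tail transforms. We ask how many components these transforms save. The target is the posterior of a linear model with Student-t errors, and the mixture must match it within a constant factor outside a set of posterior mass $\varepsilon$. We find the exact order of the number of components for every design in dimension $d$. It is $(\log 1/\varepsilon)^d$ for Gaussian components and $(\log 1/\varepsilon)^{d-c}$ for tail-transformed ones, where $c$ counts the irreducible blocks of the design. With arbitrary univariate marginals it is $(\log 1/\varepsilon)^m$, for an explicit invariant $m\le d/2$, and one extra change of slope in the tail attains this order. For a generic design the three exponents are $d$, $d-1$ and $1$. When the degrees of freedom are equal, these generic exponents persist if every component has its own uniformly bi-Lipschitz flow.

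## 1 Introduction

Posterior tail probabilities matter in Bayesian inference, and variational approximations often misstate them. A Lipschitz normalizing flow with a Gaussian base cannot have power-law tails. Two remedies are to mix many light-tailed components, or to make the coordinates of the base heavy-tailed.

The StiCTAF method of Han et al. (2025) combines the two. It fits a stick-breaking mixture, measures the decay of the posterior along rays from each component, and transforms the coordinates of that component accordingly. The mixture is truncated at a level chosen by the user. If the tail transforms do their job, one might expect a fixed truncation to describe the tails at every depth.

We show that this expectation fails for Student-t regression, and we measure by how much. These posteriors have ridges along a hyperplane arrangement, and their decay rate changes whenever a point leaves a ridge. A tail transform has a single asymptotic slope on each side, so it can follow only part of this geometry.

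The paper makes three contributions. First, we determine the order of the number of components for every design and three classes of components. This also gives the fastest possible decay of the stick-breaking weights. Second, we identify a two-slope marginal that is optimal among all univariate marginals. For a generic design it lowers the count from $(\log 1/\varepsilon)^{d-1}$ to $\log 1/\varepsilon$. Third, we study the backbone. Components that share their axes need polynomially many terms, whereas separate linear layers give the orders above. For generic designs with equal degrees of freedom, uniformly bi-Lipschitz flows give no further gain.

### 1.1 Related Works

Jaini et al. (2020), Liang et al. (2022) and Laszkiewicz et al. (2022) describe which tail classes a single Lipschitz flow can produce. The tail transform is due to Hickling and Prangle (2024). Verine et al. (2022) give total variation lower bounds for bi-Lipschitz flows. Fassina et al. (2026) observe that matching the tails of the base need not make the log density ratio bounded. These results do not count the components needed to match tails.

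Ma, Wu and Yang (2024) count the components needed to approximate Gaussian location mixtures. A power function can be approximated in relative error by a sum of exponentials, with a number of terms logarithmic in the range (Beylkin and Monzón, 2010). Applying this to each of $n$ Student factors gives $O((\log 1/\varepsilon)^n)$ Gaussians. We know of no earlier lower bound for mixtures of tail-transformed components, or of general linearly transformed product components, on these posteriors.

Our upper bounds start from the sector decomposition of Hepp (1966), in its matroid form (Ardila and Klivans, 2006; Panzer, 2023). Borinsky (2023) samples from such sectors using *dependent* coordinates, while our question concerns the cost of independent ones. One lower bound adapts the fooling-set method of communication complexity (Kushilevitz and Nisan, 1997) to components with arbitrary axes. We also use the classical greedy argument for piercing intervals.

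## 2 Theoretical Background

Let $d\ge2$, and write $\langle t\rangle=1+|t|$. We identify a density with its measure. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the target and on the fixed parameters $C$ and $D$ below. They never depend on $\varepsilon$ or on a component.

### 2.1 Tail-Adapted Mixtures

The tail transform sends a standard normal variable to one with density
$$
f(z)=\tfrac12\,(1+\xi_\pm|z|)^{-1-1/\xi_\pm},\qquad \pm z\ge0, \tag{1}
$$
where $\xi_\pm>0$. Its right and left tail indices are $1/\xi_+$ and $1/\xi_-$.

**Definition 2.1 (Component classes).** A *component* is the law of $\mu+AZ$, where $A$ is any invertible matrix and $Z$ has independent coordinates with densities $f_1,\dots,f_d$. It belongs to

- $\mathcal G$ if every $f_l$ is standard normal;
- $\mathcal T$ if every $f_l$ is standard normal or of the form (1), with its own parameters;
- $\mathcal I$ with no restriction on the $f_l$.

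**Definition 2.2 (Faithful approximation).** A density $q$ is *$(C,\varepsilon)$-faithful* to $p$ if
$$
q\le Cp\ \text{ almost everywhere},\qquad p\{x:q(x)<p(x)/C\}\le\varepsilon .
$$
For a class $\mathcal C$, let $K_{\mathcal C}(\varepsilon)$ be the least number of components from $\mathcal C$ in a $(C,\varepsilon)$-faithful mixture.

A faithful $q$ satisfies $(p(B)-\varepsilon)/C\le q(B)\le Cp(B)$ for every event $B$. It therefore gives the right order of magnitude for all events of probability at least $2\varepsilon$, and it creates no spurious tails.

### 2.2 Poly-t Posteriors

**Assumption 2.1 (Target).** There are nonzero linear forms $a_1,\dots,a_n$ spanning the dual of $\mathbb R^d$, and weights $w_i>1$, such that
$$
p(x)\asymp p_0(x):=\prod_{i=1}^n\langle a_i(x)\rangle^{-w_i}.
$$

This covers linear models with independent Student errors of known scale and with flat or independent Student priors, provided the forms span. Each observation or prior factor contributes one form, whose weight is one plus its degrees of freedom. The responses affect only the constants. Such posteriors are examples of poly-t densities (Drèze, 1977).

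Put $W=\sum_iw_i$ and $\nu=\min_iw_i-1$. Along any line with direction $\theta$, the function $p_0$ decays with exponent
$$
\Omega(\theta)=\sum_{i:\,a_i(\theta)\ne0}w_i .
$$
The ray estimator of Han et al. (2025) targets $\Omega(\theta)-1$.

**Definition 2.3 (Blocks and forks).** Let $c$ be the largest number of nonempty groups, called *blocks*, into which the forms can be split so that their spans form a direct sum.

A *flat* is an intersection of hyperplanes $\ker a_i$, with $\mathbb R^d$ included. A *fork* is a pair of flats $V\supset V'$ with $\dim V-\dim V'=2$ and at least three flats strictly between them. Let $m$ be the largest number of forks that can be stacked in a chain
$$
V_1\supset V_1'\supseteq V_2\supset V_2'\supseteq\dots\supseteq V_m\supset V_m' .
$$

Both numbers depend only on the linear dependencies among the forms. Clearly $m\le d/2$. The proof of Lemma A.1 shows that $m=0$ exactly when there are only $d$ distinct hyperplanes.

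## 3 Main Results

Assumption 2.1 holds throughout. All proofs are in Appendix A.

### 3.1 Number of Components

**Theorem 3.1 (Exact orders).** There is a constant $C_0$, depending on the target, such that for each fixed $C\ge C_0$, as $\varepsilon\to0$,
$$
K_{\mathcal G}(\varepsilon)\asymp(\log1/\varepsilon)^{d},\qquad
K_{\mathcal T}(\varepsilon)\asymp(\log1/\varepsilon)^{d-c},\qquad
K_{\mathcal I}(\varepsilon)\asymp(\log1/\varepsilon)^{m}.
$$
The lower bounds hold for every fixed $C\ge1$. The third order is attained with marginals
$$
f(z)\propto\langle z/\sigma\rangle^{-\omega}\langle z/\tau\rangle^{-W-1},
\qquad \omega>1,\quad \sigma\le\tau\le\infty. \tag{2}
$$

Tail transforms thus save exactly one logarithm per block. A coordinate that runs *along* a ridge may keep its slope forever. A coordinate that runs *across* a ridge can keep it only until other factors of the posterior begin to decay. The second scale $\tau$ in (2) allows for this change.

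**Remark 3.1 (Calibration).** Our optimal mixture in $\mathcal T$ gives each axis $\theta$ the tail index $\Omega(\theta)-1$, and the condition $q\le Cp$ rules out any smaller index. Calibrating the components by ray decay therefore loses nothing in order.

**Corollary 3.1 (Stick-breaking weights).** Let $\kappa\in\{d,d-c,m\}$ be the exponent of the class, and suppose $\kappa\ge1$. Every mixture $q=\sum_k\pi_kq_k$ from that class with $q\asymp p$ on $\mathbb R^d$ satisfies
$$
\sum_{k>K}\pi_k\ge\exp(-C_1K^{1/\kappa})
$$
for some $C_1$ and all large $K$. Some such mixture satisfies the reverse inequality with another positive constant.

Identically distributed sticks, including those of the Dirichlet process, have geometrically decaying expected weights. A mixture with those weights cannot satisfy $q\asymp p$ when $\kappa\ge2$.

### 3.2 Shared Axes and Nonlinear Flows

The upper bounds use a separate linear map for each component. This freedom is necessary.

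**Theorem 3.2 (Shared axes).** Suppose $m\ge1$. Consider mixtures from $\mathcal I$ whose matrices all have the form $A\Sigma_k$, with a common $A$ and diagonal $\Sigma_k$. There is $\beta>0$ such that every $(C,\varepsilon)$-faithful mixture of this kind has $\gtrsim\varepsilon^{-\beta}$ components, uniformly in $A$.

**Remark 3.2 (Spline backbones).** Let $T$ be a fixed bi-Lipschitz bijection at bounded distance from an invertible linear map $B$. The pullback of $p$ under $T$ satisfies Assumption 2.1 with forms $a_i\circ B$, which have the same $c$ and $m$. Theorems 3.1 and 3.2 therefore hold with $T$ as a shared backbone. This includes bi-Lipschitz stacks of linear layers and spline layers with identity tails.

For generic designs we can also treat flows that are nonlinear at infinity.

**Theorem 3.3 (Component-wise flows).** Suppose that $n>d$, any $d$ of the forms are independent, and all weights equal $w$. Fix $D\ge1$. Allow each component to be pushed forward by its own bijection $T_k$ of $\mathbb R^d$, with $T_k$ and $T_k^{-1}$ both $D$-Lipschitz. For $C\ge C_0$, the least numbers of components from $\mathcal G$, $\mathcal T$ and $\mathcal I$ still have orders
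$$
(\log1/\varepsilon)^d,\qquad(\log1/\varepsilon)^{d-1},\qquad\log1/\varepsilon .
$$

## 4 Examples

The table gives the exponent of $\log1/\varepsilon$ for three standard designs.

| Model | Forms | Gaussian | Tail transform | Two-slope |
|---|---|---|---|---|
| One-way layout | copies of $x_1,\dots,x_d$ | $d$ | $0$ | $0$ |
| Generic regression | $n>d$, any $d$ independent | $d$ | $d-1$ | $1$ |
| Random-walk smoothing | $x_u$ and $x_{u+1}-x_u$ | $d$ | $d-1$ | $\lfloor d/2\rfloor$ |

The first design has $c=d$, and the other two have $c=1$. In generic regression, a nonzero flat of codimension $k$ lies in exactly $k$ hyperplanes. Every fork therefore ends at $\{0\}$, and $m=1$. In the smoothing model, consecutive flats $\{x_1=\dots=x_{2j}=0\}$ form forks, so $m=\lfloor d/2\rfloor$.

## 5 Conclusion

The number of components needed to match a Student-t regression posterior is governed by the linear dependencies of its design. For generic designs, a tail transform saves one logarithm over Gaussian components, while a transform with a second slope saves $d-1$. This suggests adding that slope, together with a linear layer for each component.

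These results concern representation of a fixed target as $\varepsilon\to0$. The constants can be large when $n$ is large, and we do not show that optimizing the evidence lower bound finds our mixtures. We have not treated general nonlinear flows beyond the setting of Theorem 3.3. We have also not treated a tail transform placed after the mixing layers, as in Hickling and Prangle (2024).

## A Theoretical Details

### A.1 Ordered Bases

An *ordered basis* is a sequence $y_1,\dots,y_d$ of independent forms chosen among the $a_i$. Let $e_1,\dots,e_d$ be the dual basis of $\mathbb R^d$, and set
$$
S_i=\{u:a_i(e_u)\ne0\},\qquad t(i)=\max S_i,\qquad \omega_u=\sum_{i:\,t(i)=u}w_i .
$$
There is an *arc* $u\to v$ if $u\in S_i$ and $u<v=t(i)$ for some $i$. An index with no outgoing arc is *terminal*. For terminal $u$ we have $\Omega(e_u)=\omega_u$.

**Lemma A.1.**

(a) Every ordered basis has at least $c$ terminal indices, and some ordered basis has exactly $c$.

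(b) For every ordered basis, some set of at most $m$ indices meets the interval $[u,v]$ of every arc. Some ordered basis has $m$ arcs of the form $u\to u+1$ with disjoint endpoints.

*Proof.* (a) The expansion of a form uses only basis elements from its own block. Hence the last index of each block is terminal.

Now take any basis, and join two of its elements when they occur in a common $S_i$. This graph has at least $c$ connected components by the preceding observation. It has at most $c$, because its components split the forms into groups whose spans form a direct sum. Choose a root in each component, and order the basis by decreasing distance to the root. Every non-root shares some $S_i$ with a later element, so it is not terminal.

(b) Choose an arc with the smallest right endpoint, mark that endpoint, and delete all arcs whose intervals contain it. Repeat until no arc remains. The marked indices meet every interval, and the chosen intervals are disjoint.

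An arc $u\to v$ created by $a_i$ gives a fork
$$
V=\{y_j=0\text{ for }j<v,\ j\ne u\},\qquad V'=\{y_1=\dots=y_v=0\}.
$$
Indeed, $y_u$, $y_v$ and $a_i$ vanish on $V'$ and are pairwise non-proportional on $V$. Disjoint intervals give stacked forks, so at most $m$ indices were marked.

Conversely, extend a chain of $m$ forks to a chain of flats $F_0\supset\dots\supset F_d$ with $\operatorname{codim}F_u=u$, by intersecting with one hyperplane at a time. Choose $y_u$ among the $a_i$ with $F_u=F_{u-1}\cap\ker y_u$. If $(F_{u-1},F_{u+1})$ is a fork, some intermediate flat $F_{u-1}\cap\ker a_i$ is cut out by neither $y_u$ nor $y_{u+1}$. Then $t(i)=u+1$ and $u\in S_i$. ∎

### A.2 Proof of the Upper Bounds in Theorem 3.1

*Step 1 (Sectors).* Given $x$, choose $y_u$ successively to minimize $|a_i(x)|$ among the forms outside the span of $y_1,\dots,y_{u-1}$. Then $|y_1(x)|\le\dots\le|y_d(x)|$, and
$$
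|y_{t(i)}(x)|\le|a_i(x)|\lesssim|y_{t(i)}(x)|.
$$
The points for which a given ordered basis can arise form its *sector*. The finitely many sectors cover $\mathbb R^d$, and on each of them $p\asymp\prod_u\langle y_u\rangle^{-\omega_u}$.

*Step 2 (Components).* Fix an ordered basis and a set $H$ of indices, as follows.

- For $\mathcal G$, take all $d$ indices.
- For $\mathcal T$, take the non-terminal indices, of which there are at most $d-c$.
- For $\mathcal I$, take the set in Lemma A.1(b), of size at most $m$.

Let $s=(s_j)_{j\in H}$ be a nondecreasing sequence of nonnegative integers. Put $\sigma_u=2^{s_j}$ for the last $j\in H$ with $j\le u$, or $\sigma_u=1$ if there is none. Put $\tau_u=2^{s_j}$ for the first $j\in H$ with $j\ge u$, or $\tau_u=\infty$ if there is none. With $\zeta_u=\langle y_u/\sigma_u\rangle$ and $M=\prod_u\langle y_u/\tau_u\rangle$, define
$$
g_s^{\mathcal G}=\prod_u\sigma_u^{-\omega_u}e^{-y_u^2/\sigma_u^2},\qquad
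g_s^{\mathcal T}=\prod_u\sigma_u^{-\omega_u}\zeta_u^{-\Omega(e_u)},\qquad
g_s^{\mathcal I}=M^{-W-1}\prod_u(\sigma_u\zeta_u)^{-\omega_u}.
$$
Each is a multiple of a component from its class, and the third has marginals (2). Each has mass $\lesssim\prod_u\sigma_u^{1-\omega_u}\le2^{-\nu\max s}$, where $\max\emptyset=0$.

For $x$ in the sector, take $s_j=\lfloor\log_2\langle y_j(x)\rangle\rfloor$. Then $\sigma_u\le\langle y_u\rangle<2\tau_u$ for all $u$. Hence $\sigma_u\zeta_u\asymp\langle y_u\rangle$, $M\asymp1$, and $\zeta_j\asymp1$ for $j\in H$. In all three cases $g_s(x)\asymp p(x)$.

*Step 3 (Bounded overlap).* We show that $\sum_sg_s\lesssim p$ on all of $\mathbb R^d$. Always $\langle y_u\rangle\le\sigma_u\zeta_u$, and $\sigma_u$ is nondecreasing in $u$. Therefore
$$
\frac{g_s^{\mathcal T}}{p_0}=\prod_ir_i^{w_i},\qquad
r_i:=\frac{\langle a_i\rangle}{\sigma_{t(i)}\prod_{u\in S_i}\zeta_u}
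\lesssim\frac{\max_{u\in S_i}\sigma_u\zeta_u}{\sigma_{t(i)}\prod_{u\in S_i}\zeta_u}\le1. \tag{3}
$$

For $\mathcal T$, fix $x$ and suppose that $g_s^{\mathcal T}/p_0\ge\delta$, where $\delta\le1/2$. Then every $r_i\gtrsim\delta$. For the basis forms this gives $\delta\sigma_u\zeta_u\lesssim\langle y_u\rangle\le\sigma_u\zeta_u$. Given $u\in H$, choose $i$ with $u\in S_i$ and $v=t(i)>u$.

- If the maximum in (3) is attained away from $u$, then $\zeta_u\lesssim1/\delta$.
- If it is attained at $u$, then $\delta\sigma_v\zeta_v\lesssim\sigma_u\le\sigma_v\zeta_v$.

Thus $s_u$ lies within $O(\log1/\delta)$ of $\log_2\langle y_u\rangle$ or of $\log_2\langle y_v\rangle$. At most $O((\log1/\delta)^d)$ sequences $s$ qualify. Summing over dyadic $\delta$ proves the claim.

For the other two classes we establish
$$
\frac{g_s}{p_0}\lesssim\prod_{u\in H}\frac{\langle y_u\rangle}{\sigma_u\zeta_u^2}
\le\prod_{u\in H}\min\Big\{\frac{\langle y_u\rangle}{2^{s_u}},\frac{2^{s_u}}{\langle y_u\rangle}\Big\}, \tag{4}
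$$
whose sum over $s$ is bounded.

For $\mathcal G$, use $e^{-y_u^2/\sigma_u^2}\lesssim\zeta_u^{-\Omega(e_u)-1}$ and (3), keeping one power of $r_i$ for each basis form.

For $\mathcal I$, every arc $u\to v$ has $\tau_u\le\sigma_v$, because $H$ meets $[u,v]$. Hence $\langle a_i\rangle\lesssim\sigma_{t(i)}\zeta_{t(i)}M$. Applying this to the non-basis forms gives
$$
g_s^{\mathcal I}/p_0\lesssim M^{-1}\prod_u\frac{\langle y_u\rangle}{\sigma_u\zeta_u}.
$$
Since $M\ge\prod_{u\in H}\zeta_u$, (4) follows.

*Step 4 (Truncation).* Sum $g_s$ over all ordered bases and all $s$ with $\max s\le L$. There are $O(L^\kappa)$ terms, where $\kappa$ is $d$, $d-c$ or $m$. The sum is $\lesssim p$ everywhere, and $\gtrsim p$ on $\{\max_i\langle a_i\rangle\le2^L\}$. The complement of this set has $p$-mass $O(2^{-\nu L})$, since $p\lesssim\prod_u\langle y_u\rangle^{-1-\nu}$ for any basis. Normalize, and take $L$ to be a large multiple of $\log1/\varepsilon$. ∎

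### A.3 Proof of the Lower Bounds for $\mathcal G$ and $\mathcal T$

*Step 1 (Test cells).* Fix an ordered basis and a large constant $\lambda$. For integers $0\le s_1\le\dots\le s_d\le L$, define the disjoint cells
$$
Q_s=\{x:\lambda^u2^{s_u}\le y_u(x)<2\lambda^u2^{s_u}\text{ for all }u\},\qquad
L=\Big\lfloor\frac{\log_2(1/\varepsilon)}{2W}\Big\rfloor .
$$
Choose $\lambda$ so that, on every cell, the last term in the expansion of each $a_i$ exceeds twice the sum of the absolute values of the other terms. Then $\langle a_i\rangle\asymp2^{s_{t(i)}}$ on $Q_s$, and $p(Q_s)\gtrsim2^{-WL}\ge\sqrt\varepsilon$.

For small $\varepsilon$, a faithful $q=\sum_{k\le K}\pi_kq_k$ therefore satisfies $q\ge p/C$ on at least half the $p$-mass of each cell. For a weighted component $g=\pi_kq_k\le Cp$, put $\eta_s(g)=g(Q_s)/p(Q_s)$. For any family $\mathcal F$ of cells,
$$
\frac{|\mathcal F|}{2C}\le K\max_g\sum_{s\in\mathcal F}\eta_s(g). \tag{5}
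$$

In the rest of this subsection, use an ordered basis with exactly $c$ terminal indices, and let $\mathcal F$ contain all $\asymp L^d$ cells. It suffices to bound
$$
\sum_s\eta_s(g)\asymp\int_{\bigcup_sQ_s}\frac{g}{p_0}\,\frac{dx}{\prod_u\langle y_u\rangle} \tag{6}
$$
by $O(L^c)$ for $\mathcal T$ and by $O(1)$ for $\mathcal G$.

*Step 2 (A pointwise bound).* Let $A_l$ be the columns of $A$. Write $x=\mu+\sum_lz_lA_l$ and $g(x)=h\prod_lf_l(z_l)$. By continuity, $g\lesssim p_0$ everywhere. Letting $z_l\to\pm\infty$ shows that a marginal of the form (1) has $1+1/\xi_\pm\ge\Omega(A_l)$.

If $1+1/\xi\ge\Omega$ and $1+\nu\le\Omega\le W$, then $\xi\le1/\nu$, and Bernoulli's inequality gives
$$
(1+\xi|z|)^{(1+1/\xi)/\Omega}\ge1+|z|/W.
$$
Consequently, uniformly over components,
$$
f_l(z)\lesssim\langle z\rangle^{-\Omega(A_l)},\qquad f_l\gtrsim1\text{ on }[-1,1]. \tag{7}
$$
Normal marginals satisfy (7) with an extra factor $\langle z\rangle^{-1}$ in the upper bound.

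Put $N_i=1+|a_i(\mu)|+\sum_l|a_i(A_l)|$. For $z$ uniform on $[-1,1]^d$, the probability that $\langle a_i(x)\rangle\le\delta N_i$ is $O(\delta)$. So some point of this cube has $\langle a_i(x)\rangle\gtrsim N_i$ for all $i$, and $h\lesssim\prod_iN_i^{-w_i}$. Now set
$$
\Pi_i=\prod_{l:\,a_i(A_l)\ne0}\langle z_l\rangle,\qquad r_i=\frac{\langle a_i(x)\rangle}{N_i\Pi_i}\le1.
$$
Let the subscript $(u)$ refer to the basis form $y_u$. By (7),
$$
\frac g{p_0}\lesssim\prod_ir_i^{w_i}\le(\min_ir_i)^\nu\prod_ur_{(u)}.
$$
With $n_l=\#\{u:y_u(A_l)\ne0\}\ge1$, the integrand of (6) is thus
$$
\lesssim(\min_ir_i)^\nu\prod_uN_{(u)}^{-1}\prod_l\langle z_l\rangle^{-n_l}. \tag{8}
$$

*Step 3 (Decay in non-terminal directions).* If $n_l=1$, then $A_l$ is parallel to a single $e_{u(l)}$, and different $l$ give different $u(l)$. Suppose that $u=u(l)$ is not terminal. Choose $i$ with $u\in S_i$ and $t(i)>u$.

The form $b=a_i-a_i(e_u)y_u$ vanishes on $A_l$, while both $\Pi_i$ and $\Pi_{(u)}$ contain the factor $\langle z_l\rangle$. Hence
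$$
|b(x)|\lesssim\big(N_i\Pi_i+N_{(u)}\Pi_{(u)}\big)/\langle z_l\rangle.
$$
The forms $b$ and $a_i$ have the same last term, so $|b|\gtrsim\langle a_i\rangle+\langle y_u\rangle$ on the cells. It follows that $\langle z_l\rangle\lesssim1/r_i+1/r_{(u)}$, and so $\min_ir_i\lesssim\langle z_l\rangle^{-1}$.

Let $J$ be the set of $l$ with $n_l=1$ and $u(l)$ terminal. Then $|J|\le c$. On the cells, (8) is
$$
\lesssim\prod_uN_{(u)}^{-1}\prod_{l\in J}\langle z_l\rangle^{-1}\prod_{l\notin J}\langle z_l\rangle^{-1-\min(1,\nu/d)}.
$$

*Step 4 (Integration).* The matrix $(y_u(A_l)/N_{(u)})_{u,l}$ has entries bounded by $1$. For $l\in J$, its $l$-th column has a single nonzero entry, of size $\rho_l\le1$. Therefore
$$
\prod_uN_{(u)}^{-1}\,dx\lesssim\prod_{l\in J}\rho_l\;dz.
$$
Fix the coordinates outside $J$. On the cells $|y_{u(l)}|\lesssim2^L$, which confines each $z_l$ with $l\in J$ to an interval of length $O(2^L/\rho_l)$. Its contribution is $\lesssim\rho_l\log(2+2^L/\rho_l)\lesssim L$. The remaining integrals converge, so (6) is $O(L^c)$.

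For $\mathcal G$, the extra factors $\langle z_l\rangle^{-1}$ make every integral converge, and (6) is $O(1)$. Now apply (5). ∎

### A.4 Proof of the Lower Bound for $\mathcal I$ and of Theorem 3.2

For an invertible $A$, let $P_l$ be the projection onto its $l$-th column along the other columns. The first lemma says that no choice of axes is aligned with a fork.

**Lemma A.2 (Misalignment).** Let $u\to u+1$ be an arc, and let $E=\operatorname{span}(e_u,e_{u+1})$. There is $\delta_0>0$ such that, for every invertible $A$, some $l$ and some $i$ with $t(i)\le u+1$ satisfy
$$
\inf_{\alpha\in\mathbb R}\big\|(a_i\circ P_l-\alpha a_i)|_E\big\|\ge\delta_0 .
$$

*Proof.* The $2\times2$ matrices $(y_j(P_le_k))_{j,k\in\{u,u+1\}}$ are singular and sum over $l$ to the identity. Fix $l$ for which this matrix, $B$, has trace at least $2/d$. Suppose the conclusion fails for this $l$.

For $j<u$ the form $y_j$ vanishes on $E$, so $y_j\circ P_l=O(\delta_0)$ on $E$. Failure for $y_u$ and $y_{u+1}$ makes the off-diagonal entries of $B$ of order $O(\delta_0)$. The form that creates the arc has nonzero coefficients on both $y_u$ and $y_{u+1}$, so failure for it gives $B_{11}-B_{22}=O(\delta_0)$. Singularity gives $B_{11}B_{22}=O(\delta_0^2)$. The trace is then $O(\delta_0)$, which is a contradiction for small $\delta_0$. ∎

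**Lemma A.3 (Exchange).** Let $g\le Cp$ be a weighted component from $\mathcal I$. Let $P$ be one of its projections, and put $\bar P=I-P$. Suppose that for cells $s,s'$, some $i,u,v$ and some $\Delta\ge0$,
$$
|a_i(\bar Pe_u)|\,|a_i(Pe_v)|\,2^{s'_u+s'_v}\gtrsim2^{\Delta}\,2^{s_{t(i)}+s'_{t(i)}}. \tag{9}
$$
Then $\eta_s(g)\,\eta_{s'}(g)\lesssim2^{-\Delta/(2W+1)}$.

*Proof.* Let $X$ and $X'$ be independent and uniform on $Q_s$ and $Q_{s'}$. Put
$$
Y=PX+\bar PX',\qquad Y'=PX'+\bar PX .
$$
This exchanges one latent coordinate, so $g(X)g(X')=g(Y)g(Y')$. The exchange is a linear involution and preserves null sets. Applying $g\le Cp$ to both sides gives
$$
\eta_s\eta_{s'}\lesssim\mathbb E\min\Big\{1,\frac{p_0(Y)p_0(Y')}{p_0(X)p_0(X')}\Big\}. \tag{10}
$$

The variables $y_k(X)$ and $y_k(X')$ are independent and uniform on intervals of lengths at least $2^{s_k}$ and $2^{s_k'}$. Condition on all but one of them and take a union bound. Outside an event of probability $O(\delta)$, for all $j$ and $k$,
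$$
|a_j(Y)|\ge\delta\max\{|a_j(Pe_k)|2^{s_k},\ |a_j(\bar Pe_k)|2^{s'_k}\},
$$
$$
|a_j(Y')|\ge\delta\max\{|a_j(Pe_k)|2^{s'_k},\ |a_j(\bar Pe_k)|2^{s_k}\}.
$$
Take $k=t(j)$. One of $|a_j(Pe_k)|$ and $|a_j(\bar Pe_k)|$ is at least $|a_j(e_k)|/2$. Hence, for every $j$,
$$
|a_j(Y)a_j(Y')|\gtrsim\delta^2\langle a_j(X)\rangle\langle a_j(X')\rangle .
$$
For $j=i$, (9) improves this by a factor $2^\Delta$. So (10) is $\lesssim\delta+\delta^{-2W}2^{-\Delta}$. Take $\delta=2^{-\Delta/(2W+1)}$. ∎

*Proof of the lower bound for $\mathcal I$.* Assume $m\ge1$, and use an ordered basis with $m$ disjoint arcs $u_k\to u_k+1$, listed in increasing order. For integers $0\le j_1\le\dots\le j_m\le L$, set $s_{u_k}=s_{u_k+1}=j_k$. Let every other entry of $s$ repeat the preceding one, starting from $0$. This defines a family $\mathcal F$ of $\asymp L^m$ cells.

Take $s,s'\in\mathcal F$ and let $\Delta=\|s-s'\|_\infty$. After interchanging them if necessary, $j'_k-j_k=\Delta$ for some $k$. Apply Lemma A.2 to the $k$-th arc, with $\alpha=0$ and $\alpha=1$. It gives $P$ and $a_i$ such that both $a_i\circ P$ and $a_i\circ\bar P$ have norm at least $\delta_0$ on $E$.

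For suitable $u,v\in\{u_k,u_k+1\}$, the left side of (9) is then $\gtrsim2^{2j_k'}$. Since $t(i)\le u_k+1$, the right side is at most $2^{\Delta+j_k+j_k'}=2^{2j_k'}$. So Lemma A.3 applies.

Let $s^*$ maximize $\eta_s(g)$ over $\mathcal F$. Then
$$
\eta_s^2\le\eta_s\eta_{s^*}\lesssim2^{-\|s-s^*\|_\infty/(2W+1)}.
$$
Hence $\sum_{s\in\mathcal F}\eta_s\lesssim1$, and (5) gives $K\gtrsim L^m$. This completes the proof of Theorem 3.1. ∎

*Proof of Theorem 3.2.* All components have the same projections. Lemmas A.1(b) and A.2 give a projection $P$ and a form $a_i$ such that $a_i\circ P$ is at distance $\gtrsim1$ from the multiples of $a_i$. Thus $a_i\circ P$ has norm $\gtrsim1$ on $\ker a_i$, where it equals $-a_i\circ\bar P$.

Take a new ordered basis with $y_1=a_i$, so that $\ker a_i=\operatorname{span}(e_2,\dots,e_d)$. Let $s=s'=(0,L,\dots,L)$. Then (9) holds with $\Delta=2L$ for some $u=v\ge2$. Every component has $\eta_s\lesssim2^{-L/(2W+1)}$. Applying (5) to this one cell proves the theorem with $\beta=1/(2W(2W+1))$. ∎

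### A.5 Proof of Corollary 3.1

Suppose $p/C\le q\le Cp$. Let $q_{\le K}=\sum_{k\le K}\pi_kq_k$, and assume $\delta=\sum_{k>K}\pi_k\le1/2$. Wherever $q_{\le K}<p/(2C)$, the discarded terms exceed $p/(2C)$. That set therefore has $p$-mass at most $2C\delta$. The normalized truncation is $(2C,2C\delta)$-faithful, and Theorem 3.1 gives the lower bound on $\delta$.

Conversely, keep all the $g_s$ of Appendix A.2, ordered by $\max s$. Their normalized sum is $\asymp p$. There are $O(L^\kappa)$ terms with $\max s\le L$, and the remaining terms have total mass $\lesssim\sum_{j>L}j^d2^{-\nu j}\lesssim2^{-\nu L/2}$. ∎

### A.6 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1 with every $T_k$ equal to the identity.

For the lower bounds, put $\gamma=n-d\ge1$, and let $b_1(x)\le\dots\le b_n(x)$ be the numbers $\langle a_i(x)\rangle$ in increasing order. General position gives $b_d(x)\asymp\langle x\rangle$, so
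$$
p\asymp(b_1\cdots b_{d-1})^{-w}\langle x\rangle^{-(\gamma+1)w}. \tag{11}
$$
Write a weighted component as $g=T_\#\tilde g$, where $\tilde g$ is a weighted component in the sense of Definition 2.1. Then $\tilde g\asymp g\circ T\lesssim p_0\circ T$ almost everywhere.

**Lemma A.4 (Slices).** Let $1\le k\le d$, and let $B$ be a ball of radius $\rho$ in an affine subspace of dimension $d-k+1$. The fraction of $B$ on which $b_k\circ T\le\delta\rho$ is $O(\delta)$.

*Proof.* Assume $\delta\le1$. The images of these points lie in a ball of radius $D\rho$, and within $O(\delta\rho)$ of one of finitely many flats of dimension $d-k$. They can be covered by $O(\delta^{-(d-k)})$ balls of radius $\delta\rho$. Each such ball has a preimage of diameter $O(\delta\rho)$, which occupies a fraction $O(\delta^{d-k+1})$ of $B$. ∎

*The classes $\mathcal G$ and $\mathcal T$.* On each test cell, $p^{1/w}\langle x\rangle^\gamma\asymp1/\operatorname{vol}(Q_s)$, and $q\ge p/C$ on a fixed fraction of the volume. All cells lie in a ball of radius $R\asymp2^L$. Since $t\mapsto t^{1/w}$ is subadditive,
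$$
L^d\lesssim\int_{|x|\le R}q^{1/w}\langle x\rangle^\gamma\,dx
\le K\max_g\int_{|x|\le R}g^{1/w}\langle x\rangle^\gamma\,dx. \tag{12}
$$

Write $\tilde g(\mu+Az)=h\prod_lf_l(z_l)$. By (11), $p_0\circ T$ decays with exponent at least $(\gamma+1)w$ along every line. The argument for (7) gives $f_l\lesssim\langle z\rangle^{-(\gamma+1)w}$, and $f_l\gtrsim1$ on $[-1,1]$.

Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $A$. The ellipsoid $\{\mu+Az:|z|\le1\}$ contains a box with sides $\asymp\sigma_k$. Slice this box parallel to its $d-k+1$ longest sides, and cover each slice by balls of radius $\sigma_k$ with comparable total volume. By Lemma A.4, $b_k\circ T\ge\delta\sigma_k$ outside a fraction $O(\delta)$ of the box.

Hence some point $x$ of the box has $b_k(Tx)\gtrsim\sigma_k$ for all $k\le d$. Since $|T\mu|\le|Tx|+D\sigma_d$, it also has $\langle Tx\rangle\gtrsim N:=1+\sigma_d+|T\mu|$. Evaluating $\tilde g\lesssim p_0\circ T$ there and using (11) gives
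$$
h^{1/w}|\det A|\lesssim N^{-\gamma}.
$$
Moreover $\langle T(\mu+Az)\rangle\lesssim N\max_l\langle z_l\rangle$. The last integral in (12) is therefore
$$
\lesssim\int\prod_l\langle z_l\rangle^{-\gamma-1}\min\{\max_l\langle z_l\rangle,R\}^\gamma\,dz\lesssim\log R .
$$
For Gaussian marginals the corresponding integral is $O(1)$. Thus $K\gtrsim L^{d-1}$ for $\mathcal T$, and $K\gtrsim L^d$ for $\mathcal G$.

*The class $\mathcal I$.* Use the $L+1$ cells $s=(j,\dots,j)$. Take two of them, with scales $r=2^j\le r'=2^{j'}$. Their preimages under $T$ lie in balls about $T^{-1}(0)$ of radii $\asymp r$ and $\asymp r'$. Let $X$ and $X'$ be independent and uniform on these balls. Define $Y$ and $Y'$ as in Lemma A.3, with $P=P_1$. Since $p\asymp r^{-W}$ and $p\asymp r'^{-W}$ on the two cells, the exchange identity for $\tilde g$ gives
$$
\eta_s\eta_{s'}\lesssim\mathbb E\min\{1,(rr')^Wp_0(TY)p_0(TY')\}.
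$$

By Fubini's theorem and Lemma A.4, the following bounds hold outside an event of probability $O(\delta)$.

- Translating $X$ and $X'$ together translates $Y$ and $Y'$ by the same vector. Hence $b_1(TY)\ge\delta r$ and $b_1(TY')\ge\delta r$.
- Translating $X'$ within $\ker P$, of dimension $d-1$, translates $Y$ by the same vector. Hence $b_2(TY)\ge\delta r'$.
- Translating $X'$ within the range of $P$, of dimension $1$, translates $Y'$ by the same vector. Hence $b_d(TY')\ge\delta r'$.

When they hold,
$$
p_0(TY)\le\delta^{-W}r^{-w}r'^{-(n-1)w},\qquad
p_0(TY')\le\delta^{-W}r^{-(d-1)w}r'^{-(\gamma+1)w}.
$$
So $\eta_s\eta_{s'}\lesssim\delta+\delta^{-2W}(r/r')^{\gamma w}$. Taking $\delta=2^{-(j'-j)/(2W+1)}$ gives $\eta_s\eta_{s'}\lesssim2^{-(j'-j)/(2W+1)}$. As in Appendix A.4, $\sum_s\eta_s\lesssim1$, and (5) gives $K\gtrsim L$. ∎
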